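\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cf}{\mathrel{\Box\mkern-4mu{\rightarrow}}}
\newcommand{\CO}{\mathcal{CO}}
\newcommand{\PCO}{\mathcal{PCO}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dom}{\mathrm{Dom}}
\newcommand{\ran}{\mathrm{Ran}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\rel}{\vartriangleright}
\newcommand{\ax}[1]{\par\smallskip\noindent\hangindent=6.5em\makebox[6.5em][l]{#1.}\ignorespaces}
\newcommand{\axgroup}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak}

\title{A short proof of strong completeness for a logic\\
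with probabilistic interventionist counterfactuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic $\PCO$ combines probabilities, observations and nested interventions. Barbero and Virtema gave a deduction system for it, with two infinitary rules, and proved it strongly complete over the recursive causal multiteams of any fixed finite signature. We give a short proof of their theorem whose only external ingredient is the compactness of classical propositional logic. The proof also shows that one of the two infinitary rules can be omitted.
\end{abstract}

\section{Introduction}

Reasoning about causes and probabilities involves two ways of changing a model. An \emph{observation} discards the cases that disagree with the evidence, while an \emph{intervention} overwrites some variables and recomputes the others. Both occur in a statement such as:
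\begin{center}
Among the untreated patients, at least half would have recovered if they had been treated.
\end{center}
The language $\PCO$, interpreted over \emph{causal multiteams} \citep{BS23}, has a conditional for each operation, and lets the two be nested freely in front of probability statements. It is not compact, so a sound and strongly complete deduction system for it cannot be finitary. \citet{BV23} gave a system with two infinitary rules, $\bot^\omega$ and $\supset^\omega$, and proved it strongly complete over the recursive causal multiteams of a fixed finite signature. Its probabilistic part descends from \citet{ROM04}, and its causal part from \citet{GP98}, \citet{Hal00}, \citet{Bri12}, \citet{BS21} and \citet{BY22}. For causal languages with arithmetic, see \citet{II20} on weak completeness and \citet{IIM24} on infinitary systems.

The proof of Barbero and Virtema is the only one we know of. It establishes a deduction theorem and a Lindenbaum lemma, both by transfinite induction on derivations. It then builds a canonical causal multiteam, and relates it to the syntax by importing two results of \citet{BY22}: the completeness theorem for the non-probabilistic fragment $\CO$, whose calculus has to be simulated, and the definability of systems of structural equations. Finally, it proves a truth lemma by way of a normal form theorem. There are general tools for the Lindenbaum step \citep{KMP13,BCL18}, but they do not address the remaining ones.

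We prove the same theorem without any of these intermediate results. Three observations make this possible.
\begin{enumerate}
\item The probabilities in a model are fixed by finitely many rational numbers, one for each assignment. It is therefore enough to add \emph{one} formula to the premises. The resulting set need not be shown maximal or closed under the infinitary rules.
\item A Boolean valuation of $\CO$ that respects the theorems describes a model with one row, and this description commutes with interventions. This takes care of the causal reasoning.
\item The property ``the set $\Delta$ states the correct probability in $T$ of every event'' is preserved by observations and interventions. A plain induction on formulas then puts every truth about $T$ into $\Delta$, and this half of the truth lemma suffices.
\end{enumerate}
The argument never uses Rule $\supset^\omega$ or seven of the original axiom schemes, so it gives completeness for a smaller system.

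Several of the techniques are borrowed. Reading structural functions off a maximal consistent set is the method of \citet{Hal00}. Reducing probabilities to the weights of finitely many atoms is standard \citep{FHM90}, and we add up these weights and turn them into a multiteam as \citet{BV23} do. Deriving all truths about a model from a description of it goes back to \citet{Kal35}. Letting updates act on sets of formulas, in place of eliminating them by reduction axioms, has a precedent in public announcement logic \citep{WC13}.

\section{Preliminaries}

The definitions are those of \citet{BV23}, up to some conventions discussed in Section~\ref{sec:remarks}.

\subsection{Basic notation}

We fix a \textbf{signature}: a nonempty finite set $\dom$ of variables, each variable $V$ having a nonempty finite range $\ran(V)$. The tuple $\W$ lists all variables, $\W_V$ all but $V$, and $\W_{XY}$ all but $X$ and $Y$. The range of a tuple is the product of the ranges of its members. An \textbf{assignment} $s$ gives each variable a value in its range; there are finitely many assignments. The letters $\delta,\epsilon$ stand for rationals in $[0,1]$, and $\rel$ for $\geq$ or $>$.

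An \textbf{antecedent} is a conjunction $X_1=x_1\land\dots\land X_n=x_n$, or $\mathbf X=\mathbf x$ for short, taken up to order and repetition of conjuncts. We denote antecedents by $I,J$. An antecedent is \textbf{consistent} if it does not give two values to the same variable.

\subsection{Multiteams and causal multiteams}

A \textbf{multiteam} is a finite multiset of assignments, called its \textbf{rows}.

\begin{definition}
A \textbf{causal multiteam} $T=(T^-,\F)$ consists of a multiteam $T^-$ and a family $\F$ of non-constant functions $\F_V:\ran(\W_V)\to\ran(V)$, indexed by some of the variables, such that $s(V)=\F_V(s(\W_V))$ for every row $s$ and every index $V$. The indices are the \textbf{endogenous} variables, and the other variables are \textbf{exogenous}.
\end{definition}

A variable $X$ is a \textbf{parent} of an endogenous variable $Y$ if $\F_Y$ takes different values on two tuples that differ only at $X$. We call $T$ \textbf{recursive} if the parent relation has no cycles. From now on, a \textbf{model} is a recursive causal multiteam of the fixed signature. It is \textbf{empty} if it has no rows.

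For a model $T$ and a consistent $I$, the \textbf{intervention} $T_I$ is the following model. Delete from $\F$ the functions of the variables that occur in $I$, and replace each row $s$, keeping multiplicities, by the solution $u$ of
\begin{equation}\label{eq:do}
u(V)=\begin{cases}
x & \text{if $V=x$ is a conjunct of $I$,}\\
s(V) & \text{if $V$ is exogenous and does not occur in $I$,}\\
\F_V(u(\W_V)) & \text{if $V$ is endogenous and does not occur in $I$.}
\end{cases}
\end{equation}
There is exactly one solution, by recursion along the parent relation.

\subsection{Languages $\CO$ and $\PCO$}

The formulas $\alpha,\beta$ of $\CO$ and $\varphi,\psi,\chi$ of $\PCO$ are generated by
\begin{align*}
\alpha &::= \lambda \mid \alpha\land\alpha \mid \alpha\supset\alpha \mid I\cf\alpha,\\
\varphi &::= \lambda \mid \Pr(\alpha)\rel\epsilon \mid \Pr(\alpha)\rel\Pr(\beta) \mid \varphi\land\varphi \mid \varphi\sqcup\varphi \mid \alpha\supset\varphi \mid I\cf\varphi,
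\end{align*}
where $\lambda$ is a \textbf{literal}, that is, $Y=y$ or $Y\neq y$. Thus $\CO\subseteq\PCO$.

The \textbf{observation} $T^\alpha$ is the model that keeps $\F$ and those rows $s$ of $T$ for which $(\{s\},\F)\models\alpha$. For nonempty $T$, let $P_T(\alpha)$ be the fraction of rows kept. Satisfaction is defined by:
\begin{align*}
&T\models\lambda &&\text{iff}&& \text{every row of $T$ satisfies $\lambda$},\\
&T\models\Pr(\alpha)\rel\epsilon &&\text{iff}&& T \text{ is empty or } P_T(\alpha)\rel\epsilon,\\
&T\models\Pr(\alpha)\rel\Pr(\beta) &&\text{iff}&& T \text{ is empty or } P_T(\alpha)\rel P_T(\beta),\\
&T\models\psi\land\chi &&\text{iff}&& T\models\psi \text{ and } T\models\chi,\\
&T\models\psi\sqcup\chi &&\text{iff}&& T\models\psi \text{ or } T\models\chi,\\
&T\models\alpha\supset\chi &&\text{iff}&& T^\alpha\models\chi,\\
&T\models I\cf\chi &&\text{iff}&& I \text{ is inconsistent or } T_I\models\chi.
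\end{align*}
We write $\Gamma\models\varphi$ if every model of $\Gamma$ satisfies $\varphi$. By induction, empty models satisfy all formulas. Counting rows gives, for nonempty $T$,
\begin{equation}\label{eq:update}
P_{T^\alpha}(\beta)=\frac{P_T(\alpha\land\beta)}{P_T(\alpha)}\quad\text{if } P_T(\alpha)>0,
\qquad
P_{T_I}(\beta)=P_T(I\cf\beta)\quad\text{if $I$ is consistent.}
\end{equation}

Fix an equation $X=x$, and let $\top$ be $X=x\cf X=x$ and $\bot$ be $X=x\cf X\neq x$. In $\CO$ we write $\neg\alpha$ for $\alpha\supset\bot$, $\alpha\lor\beta$ for $\neg(\neg\alpha\land\neg\beta)$, and $\alpha\equiv\beta$ for $(\alpha\supset\beta)\land(\beta\supset\alpha)$. On models with one row, these connectives and $\supset$ obey the classical truth tables. We also put
\begin{align*}
\Pr(\alpha)\leq\epsilon &\ :=\ \Pr(\neg\alpha)\geq1-\epsilon, &
\Pr(\alpha)=\epsilon &\ :=\ \Pr(\alpha)\geq\epsilon\land\Pr(\alpha)\leq\epsilon,\\
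\Pr(\alpha)<\epsilon &\ :=\ \Pr(\neg\alpha)>1-\epsilon, &
\Pr(\alpha)\neq\epsilon &\ :=\ \Pr(\alpha)>\epsilon\sqcup\Pr(\alpha)<\epsilon.
\end{align*}
The \textbf{weak contradictory negation} $\varphi^C$ is defined by recursion:
\begin{itemize}
\item $(\Pr(\alpha)\geq\epsilon)^C$ is $\Pr(\alpha)<\epsilon$, and $(\Pr(\alpha)>\epsilon)^C$ is $\Pr(\alpha)\leq\epsilon$;
\item $\Pr(\alpha)\geq\Pr(\beta)$ and $\Pr(\beta)>\Pr(\alpha)$ are each other's negations, and $\lambda^C$ is $\Pr(\lambda)<1$;
\item $(\psi\land\chi)^C$ is $\psi^C\sqcup\chi^C$, and $(\psi\sqcup\chi)^C$ is $\psi^C\land\chi^C$;
\item $(\alpha\supset\chi)^C$ is $\Pr(\alpha)>0\land(\alpha\supset\chi^C)$;
\item $(I\cf\chi)^C$ is $I\cf\chi^C$ if $I$ is consistent, and $\bot$ otherwise.
\end{itemize}
We write $\psi\to\chi$ for $\psi^C\sqcup\chi$, and $\psi\leftrightarrow\chi$ for the conjunction of the two implications.

\begin{lemma}\label{lem:neg}
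If $T$ is a nonempty model, then $T\not\models\varphi$ iff $T\models\varphi^C$.
\end{lemma}

\begin{proof}
By induction on $\varphi$. Atoms, $\land$ and $\sqcup$ are immediate. The formula $\alpha\supset\chi$ fails in $T$ iff $T^\alpha$ is nonempty and falsifies $\chi$, that is, iff $P_T(\alpha)>0$ and $T^\alpha\models\chi^C$. The formula $I\cf\chi$ fails iff $I$ is consistent and the nonempty model $T_I$ falsifies $\chi$, that is, satisfies $\chi^C$.
\end{proof}

\section{The axiom system}

\subsection{Further notation}

For an assignment $s$, let $\hat s$ be the formula $\W=s(\W)$. For distinct variables $X,Y$, let $X\leadsto Y$ be the $\lor$-disjunction of all the $\CO$ formulas
\[
\big((\mathbf Z=\mathbf z\land X=x)\cf Y=y\big)\land\big((\mathbf Z=\mathbf z\land X=x')\cf Y=y'\big)
\]
with $\mathbf Z\subseteq\W_{XY}$, $\mathbf z\in\ran(\mathbf Z)$, $x\neq x'$ and $y\neq y'$. Let $\varphi_{DC(X,Y)}$ be the $\lor$-disjunction of those with $\mathbf Z=\W_{XY}$, and let $\varphi_{End(Y)}$ be $\bigsqcup_{X\in\W_Y}\varphi_{DC(X,Y)}$. Empty disjunctions are $\bot$.\footnote{If $\dom=\{V\}$, then $\W_V$ is empty and we read $\W_V=\w\cf\varphi$ as $\varphi$. The axiom instances that we use with this antecedent are then trivial.}

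\subsection{Axioms and rules}\label{sec:axioms}

We list the part of the system of \citet{BV23} that we need, under the original labels.

\axgroup{Tautologies}
\ax{T1} The $\PCO$ instances of classical tautologies in $\land,\sqcup,\to,{}^C,\top,\bot$.
\ax{T2} The $\CO$ instances of classical tautologies in $\land,\lor,\supset,\neg,\top,\bot$.
\ax{Rule MP} From $\psi$ and $\psi\to\chi$ infer $\chi$.

\axgroup{Probabilities}
\ax{P1} $\alpha\leftrightarrow\Pr(\alpha)=1$.
\ax{P3} $(\Pr(\alpha)=\delta\land\Pr(\beta)=\epsilon\land\Pr(\alpha\land\beta)=0)\to\Pr(\alpha\lor\beta)=\delta+\epsilon$, for $\delta+\epsilon\leq1$.
\ax{P3b} $(\Pr(\alpha)\geq\epsilon\land\Pr(\alpha\land\beta)=0)\to\Pr(\beta)\leq1-\epsilon$.
\ax{P4} $\Pr(\alpha)\leq\epsilon\to\Pr(\alpha)<\delta$, for $\delta>\epsilon$.
\ax{P5} $\Pr(\alpha)<\epsilon\to\Pr(\alpha)\leq\epsilon$.
\ax{P6} $\Pr(\alpha\equiv\beta)=1\to(\Pr(\alpha)=\epsilon\to\Pr(\beta)=\epsilon)$.
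\ax{Rule $\bot^\omega$} From $\psi\to\Pr(\alpha)\neq\epsilon$, for all $\epsilon\in[0,1]\cap\mathbb Q$, infer $\psi\to\bot$.

\axgroup{Comparison}
\ax{CP1, CP2} $(\Pr(\alpha)=\delta\land\Pr(\beta)=\epsilon)\to\Pr(\alpha)\rel\Pr(\beta)$, for $\delta\rel\epsilon$.

\axgroup{Observations}
\ax{O1} $\Pr(\alpha)=0\to(\alpha\supset\psi)$.
\ax{O1b} $(\alpha\supset\bot)\to\Pr(\alpha)=0$.
\ax{O2} $(\Pr(\alpha)=\delta\land\Pr(\alpha\land\beta)=\epsilon)\to(\alpha\supset\Pr(\beta)=\epsilon/\delta)$, for $\delta\neq0$ and $\epsilon\leq\delta$.
\ax{O4} $(\alpha\supset\psi)\to(\alpha\to\psi)$.
\ax{O5$_\land$} $(\alpha\supset(\psi\land\chi))\leftrightarrow((\alpha\supset\psi)\land(\alpha\supset\chi))$.
\ax{Rule Mon$_\supset$} From $\vdash\psi\to\chi$ infer $\vdash(\alpha\supset\psi)\to(\alpha\supset\chi)$.
\ax{Rule $\to$to$\supset$} From $\vdash\alpha\to\psi$ infer $\vdash\alpha\supset\psi$.

\axgroup{Literals}
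\ax{A1} $Y=y\to Y\neq y'$, for $y\neq y'$.
\ax{A2} $Y\neq y\leftrightarrow(Y=y\supset\bot)$.
\ax{A3} $\bigvee_{y\in\ran(Y)}Y=y$.

\axgroup{Counterfactuals}
\ax{C1} $(I\cf(\psi\land\chi))\leftrightarrow((I\cf\psi)\land(I\cf\chi))$.
\ax{C2} $(I\cf(\psi\sqcup\chi))\leftrightarrow((I\cf\psi)\sqcup(I\cf\chi))$.
\ax{C3} $(I\cf(\alpha\supset\chi))\leftrightarrow((I\cf\alpha)\supset(I\cf\chi))$.
\ax{C4} $(I\cf(J\cf\chi))\to((I'\land J)\cf\chi)$, for consistent $I$, where $I'$ consists of the conjuncts of $I$ (if any) whose variables do not occur in $J$.
\ax{C5} $(I\cf\bot)\to\psi$, for consistent $I$.
\ax{C6} $I\cf Y=y$, where $Y=y$ is a conjunct of $I$.
\ax{C7} $(I\land Y=y)\to(I\cf Y=y)$.
\ax{C8} $(I\cf\Pr(\alpha)\geq\epsilon)\leftrightarrow\Pr(I\cf\alpha)\geq\epsilon$, for consistent $I$.
\ax{C9} $\varphi_{End(Y)}\to(\W_Y=\w\cf\bigsqcup_{y\in\ran(Y)}Y=y)$.
\ax{C10} $(\varphi_{End(Y)})^C\to(Y=y\supset(\W_Y=\w\cf Y=y))$.
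\ax{C11} $(X_1\leadsto X_2\land\dots\land X_{n-1}\leadsto X_n)\to(X_n\leadsto X_1)^C$, for distinct $X_1,\dots,X_n$, $n>1$.
\ax{Rule Mon$_{\cf}$} From $\vdash\psi\to\chi$ infer $\vdash(I\cf\psi)\to(I\cf\chi)$.

\par\medskip
We write $\Gamma\vdash\varphi$ if $\varphi$ ends a countable well-ordered sequence of formulas, each of which is an axiom, belongs to $\Gamma$, or follows from earlier ones by a rule. The \textbf{theorems} are the formulas derivable from $\emptyset$. The three rules written with $\vdash$ apply to theorems only.

\subsection{Remarks on the axioms and rules}\label{sec:remarks}

The original system also has Rule $\supset^\omega$, the schemes P2, P6b, O3, O5$_\sqcup$, O5$_\supset$, C4b and C8b, and more general forms of A1, A3, C7, C8 and C11. It has a replacement rule, Rep, as well. If antecedents are regarded as strings, Rep should be kept, and its only task is to reorder and repeat their conjuncts. Additional axioms and rules cannot affect completeness.

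We have adjusted two definitions because of inconsistent antecedents. In the original, $(I\cf\chi)^C$ is $I\cf\chi^C$ for every $I$; for inconsistent $I$, a formula and its negation are then both valid. Also, $\mathbf Z$ ranges there over all subsets of $\dom$ in $X\leadsto Y$, which allows vacuously true disjuncts. These adjustments matter only for soundness. \emph{The completeness proof applies word for word with the original definitions too.} About $X\leadsto Y$, it uses only that this is a $\lor$-disjunction which includes the disjuncts with $\mathbf Z=\W_{XY}$. About ${}^C$, it uses only the axioms, the two clauses for $\Pr(\alpha)\rel\epsilon$, and the left-to-right half of Lemma~\ref{lem:neg}. The proof of that half never meets an inconsistent antecedent, since a counterfactual with such an antecedent cannot fail. That half is also immediate for the original's additional clauses for defined formulas, such as $\bot^C=\top$.

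\section{Soundness}

This section is not used in the completeness proof. We include it to show that the system, as stated above, derives only correct consequences.

\begin{proposition}
For the system of Section~\ref{sec:axioms}, $\Gamma\vdash\varphi$ implies $\Gamma\models\varphi$.
\end{proposition}

\begin{proof}
Only nonempty models $T$ need attention. Lemma~\ref{lem:neg} gives T1 and MP. By induction, a $\CO$ formula holds in $T$ iff it holds in each of its rows; this gives T2, P1, O4 and A1--A3. The axioms P3--P6, CP1, CP2, O1, O1b, O2 and C8 follow by counting rows and from \eqref{eq:update}. The axioms O5$_\land$, C1, C2, C5 and C6 follow directly from the semantic clauses. The axioms C3, C4 and C7 are trivial if an antecedent is inconsistent. Otherwise they follow from \eqref{eq:do}, which gives $(T_I)^\alpha=(T^{I\cf\alpha})_I$ and $(T_I)_J=T_{I'\land J}$, and leaves unchanged every row that satisfies $I$.

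An intervention $\W_Y=\w$ sets $Y$ to $\F_Y(\w)$ if $Y$ is endogenous, and leaves $Y$ unchanged otherwise. So $\varphi_{DC(X,Y)}$ holds iff $X$ is a parent of $Y$. A non-constant function on a finite product depends on some coordinate, so $\varphi_{End(Y)}$ holds iff $Y$ is endogenous. This gives C9 and C10. If $X\leadsto Y$ holds, then $X$ is an ancestor of $Y$ by \eqref{eq:do}, which gives C11.

The three rules for theorems preserve validity, because $T^\alpha$ and $T_I$ are models and $T^\alpha\models\alpha$. Rule $\bot^\omega$ preserves truth, because $P_T(\alpha)$ is rational.
\end{proof}

\section{Completeness}

Given $\Gamma\nvdash\varphi$, we shall extend $\Gamma\cup\{\varphi^C\}$ to a consistent set that matches some model in the following sense, and then show that this set contains every formula true in the model.

\begin{definition}
A set $\Delta\subseteq\PCO$ \textbf{matches} a nonempty model $T$ if it contains the formula $\Pr(\alpha)=P_T(\alpha)$ for every $\alpha\in\CO$.
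\end{definition}

\subsection{Consequences of the axioms}

A \textbf{theory} is a set of $\PCO$ formulas that contains all theorems and is closed under MP. It need not be closed under Rule $\bot^\omega$. It is \textbf{consistent} if it omits $\bot$. By T1, theories are closed under classical reasoning with $\land,\sqcup,\to,{}^C$, which we use without comment. For any set $\Delta$ of formulas, put
\[
\Delta^\alpha:=\{\chi : (\alpha\supset\chi)\in\Delta\},\qquad
\Delta_I:=\{\chi : (I\cf\chi)\in\Delta\}.
\]

\begin{lemma}\label{lem:theories}
\leavevmode
\begin{enumerate}
\item If $\vdash\chi$, then $\vdash\alpha\supset\chi$ and $\vdash I\cf\chi$.
\item If $\Delta$ is a theory, so are $\Delta^\alpha$ and $\Delta_I$.
\item If $I$ is inconsistent, then $\vdash I\cf\chi$ for every $\chi$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Apply Rule $\to$to$\supset$ to $\vdash\alpha\to\chi$. For the second claim, take a conjunct $Y=y$ of $I$, apply Mon$_{\cf}$ to $\vdash Y=y\to\chi$, and use C6.

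2) Both sets contain the theorems by 1. If one of them contains $\psi$ and $\psi\to\chi$, it contains their conjunction, by O5$_\land$ or C1. It then contains $\chi$, by Mon$_\supset$ or Mon$_{\cf}$.

3) Let $\Delta$ be the set of theorems. By C6, the theory $\Delta_I$ contains $Y=y$ and $Y=y'$ for some $Y$ and $y\neq y'$. By A1 and A2 it contains $Y=y'\supset\bot$. By O4 it contains $\bot$, and hence every formula.
\end{proof}

\begin{lemma}\label{lem:order}
Let $\Delta$ be a theory that contains $\Pr(\alpha)\geq\delta$.
\begin{enumerate}
\item If $\delta\rel\epsilon$, then $\Delta$ contains $\Pr(\alpha)\rel\epsilon$.
\item If $\Delta$ is consistent and contains $\Pr(\alpha)\leq\epsilon$, then $\delta\leq\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
The contrapositives of P4 and P5 are $\Pr(\alpha)\geq\delta\to\Pr(\alpha)>\epsilon$, for $\delta>\epsilon$, and $\Pr(\alpha)>\epsilon\to\Pr(\alpha)\geq\epsilon$. They give 1. Part 2 follows, as $\Pr(\alpha)\leq\epsilon$ is $(\Pr(\alpha)>\epsilon)^C$.
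\end{proof}

\subsection{Valuations of $\CO$ formulas}

\begin{definition}
A \textbf{point} is a set $\Sigma\subseteq\CO$ that contains every theorem belonging to $\CO$, omits $\bot$, and satisfies
\[
(\alpha\land\beta)\in\Sigma \text{ iff } \alpha\in\Sigma \text{ and } \beta\in\Sigma,
\qquad
(\alpha\supset\beta)\in\Sigma \text{ iff } \alpha\notin\Sigma \text{ or } \beta\in\Sigma.
\]
It is a point \textbf{over} a theory $\Delta$ if $\Delta\cap\CO\subseteq\Sigma$.
\end{definition}

Points treat $\neg$, $\lor$ and $\equiv$ classically too. If $\alpha,\beta\in\CO$ and $\vdash\alpha\to\beta$, then $\vdash\alpha\supset\beta$ by Rule $\to$to$\supset$, so every point that contains $\alpha$ contains $\beta$. This is how we apply to points the axioms stated with $\to$ or $\leftrightarrow$.

\begin{lemma}\label{lem:compact}
If $\alpha\in\CO$ belongs to every point over a theory $\Delta$, then $\alpha\in\Delta$.
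\end{lemma}

\begin{proof}
View $\CO$ as a propositional language in $\land,\supset,\bot$, whose letters are the literals and the counterfactuals other than $\bot$. The points over $\Delta$ are the truth sets of the classical valuations that satisfy $\Delta\cap\CO$. So $\alpha$ is a classical consequence of $\Delta\cap\CO$ and, by propositional compactness, of finitely many of its members $\beta_1,\dots,\beta_k$. Then $\beta_1\supset(\dots\supset(\beta_k\supset\alpha)\dots)$ is an instance of T2, and $k$ uses of O4 give $\alpha\in\Delta$.
\end{proof}

\begin{lemma}\label{lem:points}
Let $\Sigma$ be a point.
\begin{enumerate}
\item There is a unique assignment $s^\Sigma$ that satisfies exactly the literals in $\Sigma$.
\item If $I$ is consistent, then $\Sigma_I$ is a point.
\end{enumerate}
\end{lemma}

\begin{proof}
1) By A2, $\Sigma$ contains $Y\neq y$ iff it omits $Y=y$. For each $Y$, it contains $Y=y$ for at least one $y$ by A3, and for at most one by A1.

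2) The set $\Sigma_I$ contains the $\CO$ theorems by Lemma~\ref{lem:theories}(1), omits $\bot$ by C5, and respects $\land$ and $\supset$ by C1 and C3.
\end{proof}

Apply part 1 to the point $\Sigma_{\W_V=\w}$. It shows that, for each variable $V$ and each $\w\in\ran(\W_V)$, we can define
\[
f^\Sigma_V(\w):=\text{the unique $v$ such that }(\W_V=\w\cf V=v)\in\Sigma.
\]
Let $\F^\Sigma$ be the family of those functions $f^\Sigma_V$ that are not constant, and put $M^\Sigma:=(\{s^\Sigma\},\F^\Sigma)$.

\begin{lemma}[Points describe models]\label{lem:row}
Let $\Sigma$ be a point.
\begin{enumerate}
\item $M^\Sigma$ is a model.
\item $M^{\Sigma_I}=(M^\Sigma)_I$ for every consistent $I$.
\item For every $\alpha\in\CO$, $M^\Sigma\models\alpha$ iff $\alpha\in\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Axiom C7, with antecedent $\W_V=s^\Sigma(\W_V)$, gives
\begin{equation}\label{eq:fix}
s^\Sigma(V)=f^\Sigma_V(s^\Sigma(\W_V))\quad\text{for every variable } V.
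\end{equation}
So $M^\Sigma$ is a causal multiteam. If $X$ is a parent of $Y$ in it, then by the definition of $f^\Sigma_Y$ some disjunct of $X\leadsto Y$ with $\mathbf Z=\W_{XY}$ is in $\Sigma$, and so is $X\leadsto Y$ itself. A shortest cycle of the parent relation would thus put into $\Sigma$ a formula $\beta$ of the form $X_1\leadsto X_2\land\dots\land X_n\leadsto X_1$, with $n>1$ distinct variables. But $\vdash\beta\to\bot$ by C11, and $\bot\notin\Sigma$.

2) Let $v=f^{\Sigma_I}_V(\w)$, so that $\Sigma$ contains $I\cf(\W_V=\w\cf V=v)$. We apply C4.
\begin{itemize}
\item If $V$ does not occur in $I$, then $\Sigma$ contains $\W_V=\w\cf V=v$. Thus $f^{\Sigma_I}_V=f^\Sigma_V$.
\item If $V=x$ is a conjunct of $I$, then $\Sigma$ contains $(V=x\land\W_V=\w)\cf V=v$, so $v=x$ by C6 and Lemma~\ref{lem:points}. Thus $f^{\Sigma_I}_V$ is constantly $x$.
\end{itemize}
Hence $\F^{\Sigma_I}$ is $\F^\Sigma$ without the functions of the variables in $I$. Now write $u=s^{\Sigma_I}$ and apply \eqref{eq:fix} to the point $\Sigma_I$. We get $u(V)=f^\Sigma_V(u(\W_V))$ in the first case and $u(V)=x$ in the second. Moreover, if $V$ is exogenous in $M^\Sigma$, then $f^\Sigma_V$ is constant, with value $s^\Sigma(V)$ by \eqref{eq:fix}. So $u$ solves the equations \eqref{eq:do} for $s^\Sigma$ and $\F^\Sigma$, and is therefore the row of $(M^\Sigma)_I$.

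3) By induction on $\alpha$, for all points at once. Literals are covered by Lemma~\ref{lem:points}(1), and $\land,\supset$ are classical on both sides. If $I$ is inconsistent, then $I\cf\beta$ is true, and it is in $\Sigma$ by Lemma~\ref{lem:theories}(3). If $I$ is consistent, then 2 and the induction hypothesis give
\[
M^\Sigma\models I\cf\beta\iff M^{\Sigma_I}\models\beta\iff\beta\in\Sigma_I\iff(I\cf\beta)\in\Sigma.\qedhere
\]
\end{proof}

\subsection{Canonical causal multiteams}

The next lemma makes the finitely many choices that determine a model. It is the only place where we invoke the infinitary rule.

\begin{lemma}[Finite extension]\label{lem:ext}
If $\Gamma\nvdash\varphi$, there is a consistent theory $\Delta\supseteq\Gamma\cup\{\varphi^C\}$ such that:
\begin{enumerate}
\item[(a)] for each assignment $s$, it contains $\Pr(\hat s)=p_s$ for some rational $p_s\in[0,1]$;
\item[(b)] for each $Y$ and each $\w\in\ran(\W_Y)$, it contains $(\varphi_{End(Y)})^C$ or some formula $\W_Y=\w\cf Y=y$.
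\end{enumerate}
\end{lemma}

\begin{proof}
Call $\psi$ \emph{admissible} if $\Gamma\nvdash\psi\to\bot$. The formula $\varphi^C$ is admissible. Any one requirement in (a) or (b) can be met by adding a conjunct to an admissible $\psi$, keeping it admissible:
\begin{itemize}
\item[(a)] Suppose that no $\psi\land\Pr(\hat s)=\epsilon$ is admissible. As $\Pr(\hat s)=\epsilon\sqcup\Pr(\hat s)\neq\epsilon$ is an instance of T1, we have $\Gamma\vdash\psi\to\Pr(\hat s)\neq\epsilon$ for all $\epsilon$. Rule $\bot^\omega$ gives $\Gamma\vdash\psi\to\bot$, a contradiction.
\item[(b)] By C9 and C2, the finite disjunction $(\varphi_{End(Y)})^C\sqcup\bigsqcup_y(\W_Y=\w\cf Y=y)$ is a theorem. So the conjunction of $\psi$ with one of these disjuncts is admissible.
\end{itemize}
There are finitely many requirements. Starting from $\varphi^C$, meet them one after the other, and let $\psi$ be the resulting conjunction. Put $\Delta:=\{\chi:\Gamma\vdash\psi\to\chi\}$. By T1 and MP, this is a theory that contains $\Gamma$ and the conjuncts of $\psi$. It is consistent because $\psi$ is admissible.
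\end{proof}

\begin{lemma}[Model existence]\label{lem:model}
Every consistent theory $\Delta$ with properties (a) and (b) matches some nonempty model.
\end{lemma}

\begin{proof}
Since $\bot\notin\Delta$, there are points over $\Delta$, by Lemma~\ref{lem:compact}. We first check that all of them have the same family $\F^\Sigma$. Fix $Y$. If $(\varphi_{End(Y)})^C\in\Delta$, then by C10 every point $\Sigma$ over $\Delta$ contains all the formulas $Y=y\supset(\W_Y=\w\cf Y=y)$. So $f^\Sigma_Y$ is constantly $s^\Sigma(Y)$, and $Y$ is exogenous in $M^\Sigma$. Otherwise, by (b), every value $f^\Sigma_Y(\w)$ is prescribed by a formula of $\Delta\cap\CO$, and does not depend on $\Sigma$.

Call the common family $\F$, and put
\[
B:=\{s^\Sigma:\Sigma\text{ is a point over }\Delta\},\qquad
[\alpha]:=\{s\in B:(\{s\},\F)\models\alpha\},\qquad
p(\alpha):=\sum_{s\in[\alpha]}p_s.
\]
By Lemmas~\ref{lem:row}(3) and~\ref{lem:compact},
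\begin{equation}\label{eq:all}
[\alpha]=B\quad\text{implies}\quad\alpha\in\Delta.
\end{equation}

We claim that $p(\alpha)\leq1$ and that $\Delta$ contains $\Pr(\alpha)=p(\alpha)$. We use induction on the size of $[\alpha]$. If $[\alpha]$ is empty, then $\neg\alpha\in\Delta$ by \eqref{eq:all}, and O1b applies. Otherwise, pick $s\in[\alpha]$ and let $\beta$ be $\alpha\land\neg\hat s$, so that $[\beta]=[\alpha]\setminus\{s\}$. Then $\Delta$ contains
\[
\Pr(\beta)=p(\beta),\qquad\Pr(\hat s)=p_s,\qquad\Pr(\beta\land\hat s)=0,
\]
by the induction hypothesis, (a), and the empty case respectively. By P3b it contains $\Pr(\hat s)\leq1-p(\beta)$, so $p(\alpha)=p(\beta)+p_s\leq1$ by Lemma~\ref{lem:order}(2). Hence P3 applies, and puts $\Pr(\beta\lor\hat s)=p(\alpha)$ into $\Delta$. By \eqref{eq:all}, $\Delta$ also contains $(\beta\lor\hat s)\equiv\alpha$. The claim follows by P1 and P6.

In particular, $\Delta$ contains $\Pr(\top)=p(\top)$. It also contains $\Pr(\top)=1$, by P1. So $\sum_{s\in B}p_s=p(\top)=1$, by Lemma~\ref{lem:order}(2). Let $d$ be a positive common denominator of the $p_s$, and let $T^-$ have $dp_s$ copies of each $s\in B$. By Lemma~\ref{lem:row}(1), $T=(T^-,\F)$ is a model. It has $d$ rows, and $P_T(\alpha)=p(\alpha)$ for all $\alpha$. By the claim, $\Delta$ matches $T$.
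\end{proof}

\subsection{Key lemma and conclusion}

\begin{lemma}[Truth lemma]\label{lem:truth}
If a theory $\Delta$ matches a nonempty model $T$ and $T\models\varphi$, then $\varphi\in\Delta$.
\end{lemma}

\begin{proof}
By induction on $\varphi$, for all $\Delta$ and $T$ at once.
\begin{itemize}
\item Case $\varphi$ is atomic. For a literal we have $P_T(\varphi)=1$, and P1 applies. For $\Pr(\alpha)\rel\epsilon$, use Lemma~\ref{lem:order}(1). For $\Pr(\alpha)\rel\Pr(\beta)$, use CP1 or CP2.

\item Case $\varphi$ is $\psi\land\chi$ or $\psi\sqcup\chi$. Use the induction hypothesis and T1.

\item Case $\varphi$ is $\alpha\supset\chi$. If $P_T(\alpha)=0$, use O1. Otherwise, O2 and \eqref{eq:update} put $\alpha\supset\Pr(\beta)=P_{T^\alpha}(\beta)$ into $\Delta$ for every $\beta$. So the theory $\Delta^\alpha$ matches $T^\alpha$. Since $T^\alpha\models\chi$, the induction hypothesis gives $\chi\in\Delta^\alpha$, that is, $\varphi\in\Delta$.

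\item Case $\varphi$ is $I\cf\chi$. If $I$ is inconsistent, use Lemma~\ref{lem:theories}(3). Otherwise, C8 and \eqref{eq:update} put $\Pr(\beta)\geq P_{T_I}(\beta)$ into $\Delta_I$ for every $\beta$. The instance for $\neg\beta$ is, by definition, $\Pr(\beta)\leq P_{T_I}(\beta)$. So the theory $\Delta_I$ matches $T_I$. Since $T_I\models\chi$, the induction hypothesis gives $\chi\in\Delta_I$, that is, $\varphi\in\Delta$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}[Strong completeness]
Fix a finite signature, and let $\Gamma\cup\{\varphi\}$ be any set of $\PCO$ formulas of that signature. If every recursive causal multiteam of that signature that satisfies $\Gamma$ satisfies $\varphi$, then $\Gamma\vdash\varphi$. This holds for the system of Section~\ref{sec:axioms}, and for the full system of \citet{BV23}.
\end{theorem}

\begin{proof}
Suppose that $\Gamma\models\varphi$ and $\Gamma\nvdash\varphi$. By Lemmas~\ref{lem:ext} and~\ref{lem:model}, some consistent theory $\Delta\supseteq\Gamma\cup\{\varphi^C\}$ matches a nonempty model $T$. By Lemma~\ref{lem:truth}, $\Delta$ contains every formula true in $T$. If some $\psi\in\Gamma$ failed in $T$, then $T\models\psi^C$ by Lemma~\ref{lem:neg}, and $\Delta$ would contain both $\psi$ and $\psi^C$. So $T\models\Gamma$, and therefore $T\models\varphi$. But then $\Delta$ contains both $\varphi$ and $\varphi^C$, a contradiction. The same argument applies to the full system, by Section~\ref{sec:remarks}.
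\end{proof}

\section{Conclusions}

We have proved the strong completeness theorem for $\PCO$, over recursive causal multiteams of a finite signature, directly from the axioms and propositional compactness. One infinitary rule is enough, and its only job is to supply a rational weight for each assignment.

The finiteness of the signature is essential to Lemma~\ref{lem:ext}, so the argument does not settle the question of infinite signatures raised by \citet{BV23}. We have not tried to make the axioms of Section~\ref{sec:axioms} independent, and further ones may be removable.

\end{document}
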